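# Optimal Knowledge-Limited Reasoning in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time reasoning in two-player zero-sum imperfect-information games has strong guarantees when it covers every state consistent with the public information. Large games force an agent to examine far fewer states. We determine exactly what this costs in the worst case. Fix an information structure, a budget on the states that may be examined, and a Bayesian, resolving or max-margin gadget game. We prove that the smallest loss any algorithm can guarantee is the value of a linear program that does not involve the rewards. A simple method attains it: the agent draws a random *decoy* signal and solves the subgame as if the signal had been announced. With $N$ information sets and knowledge of order $k$, the optimal loss is $O(\log N/k)$, and this rate is tight. In contrast, the usual subgame centered at the true information set can lose a constant for arbitrarily large $k$. We extend the guarantee to nested solving of the whole game, and we show that useful decoys can be generated by a belief model alone.

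## 1 Introduction

Search at test time is a main ingredient of the strongest agents for poker, Stratego and Fog of War chess [16, 19, 23]. Its theory rests on common knowledge. The agent collects all histories consistent with the public information, joins them into a *gadget game*, and solves that game [3, 4, 15]. In many games this set of histories is far too large.

*Knowledge-limited subgame solving* keeps only the histories within $k$ steps of "I think that you think" from the agent's information set. Zhang and Sandholm [22] introduced it and showed that it can increase exploitability. They restored safety by deferring or restricting the use of the solution, and they left the case $1<k<\infty$ largely open. Liu et al. [13] gave a safe variant for $k=1$. These guarantees compare the agent with its blueprint. They do not say that it comes close to what common-knowledge solving would achieve. The unfrozen variant, KLUSS [23], has neither kind of guarantee.

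Kubíček, Lisý and Sandholm [11] recently showed that a subgame need not be built at all. They sample its root from a generative belief model that is conditioned on one token. If the token is the public state, the result is common-knowledge solving. If it is the information set, the result is 1-KLUSS. But once a subgame is just a conditional distribution, other tokens are possible. What should the belief model be conditioned on? And could any other algorithm do better with the same states?

In this work, we answer both questions. The token should be a random function of the information set, which we call a *decoy*. It should confine the subgame to a small region, and the opponent should be able to imitate it from its own information. The error of that imitation is the *leak*. Our main theorem states that the least possible leak equals the minimax loss over all adaptive, randomized algorithms with the same budget. The equality holds separately for every information structure. As a consequence, an algorithm with small loss for all rewards exists only if the structure is close to one with small common-knowledge components.

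The closest earlier results come from economic theory. Gensbittel, Pęski and Renault [7] expressed the largest difference in value between two information structures through garblings. They also constructed a family of structures in which, for some constant $\epsilon>0$, no finite order of beliefs determines all values to within $\epsilon$. We obtain the exact loss of an algorithm that chooses what to examine, and this loss can approach the whole reward range. Their construction has a fixed set of payoff states, which ours does not. Hutchcroft, Rospuskova and Tamuz [8] showed that agents on a network can coordinate locally if and only if the network can be cut into small pieces (see also [18]). Our theorem is an exact zero-sum counterpart of that result.

Additionally, we prove that nested solving with knowledge of order $k$ adds $O(\sqrt D\log N/k)$ to the exploitability in a game of length $D$. To our knowledge, this is the first bound for knowledge-limited subgame solving that approaches the common-knowledge guarantee as $k$ grows. We also give a decoy that needs only samples from a belief model, and we analyze it with a fixed magnet.

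## 2 Background

We consider a finite two-player zero-sum factored-observation stochastic game $\mathcal G$ with perfect recall [10]. Player 1 does the reasoning, and its total reward lies in $[0,1]$. A strategy $\pi_1$ guarantees $W(\pi_1)=\min_{\pi_2}u(\pi_1,\pi_2)$, and its exploitability is $\mathcal E(\pi_1)=\max W-W(\pi_1)$. We write $\mathrm{TV}$ for total variation distance and measure information in nats.

### 2.1 Subgame solving

A subgame starts from a finite set $\mathcal H$ of histories with a positive probability distribution $p$. The information sets (infosets) of the players form partitions $\mathcal S_1$ and $\mathcal S_2$ of $\mathcal H$. History $h$ lies in $s(h)\in\mathcal S_1$ and in $t(h)\in\mathcal S_2$. We call $(\mathcal H,\mathcal S_1,\mathcal S_2,p)$ the *information structure*.

The rest of the subgame is the *continuation*. At its root infoset, each player chooses a plan for the remaining play from a finite set, $A$ for Player 1 and $B$ for Player 2. The expected reward after $h$ is $u_h(a,b)\in[0,1]$, extended bilinearly. By Kuhn's theorem, every subgame has this form. A strategy of Player 1 is $x=(x_s)$ with $x_s\in\Delta A$. Its counterfactual value against a best response at $t$ is

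$$c_t(x)=\min_{b\in B}\sum_{h\in t}p(h\mid t)\,u_h(x_{s(h)},b).$$

Given terminate values $v_t$, the Bayesian, resolving [4] and max-margin [15] gadget games ask Player 1 to maximize, respectively,

$$W_{\rm bay}(x)=\sum_t p(t)\,c_t(x),\qquad W_{\rm res}(x)=\sum_t p(t)\min\{c_t(x),v_t\},\qquad W_{\rm mm}(x)=\min_t\,\big(c_t(x)-v_t\big).$$

In the Bayesian gadget, $p$ is proportional to the full reach probability. In the other two, it is proportional to the reach of Player 1 and chance. The *loss* of $x$ is the maximum of the objective minus its value at $x$. When $\mathcal H$ is the initial deal, the Bayesian loss is the exploitability.

### 2.2 Knowledge-limited reasoners

The *knowledge graph* has the infosets as vertices and an edge between $s(h)$ and $t(h)$ for each history $h$. The order-$k$ knowledge set $K_k(s)$ consists of the edges with an endpoint within distance $k-1$ of $s$. In particular, $K_1(s)=s$. At infoset $s$, $k$-KLUSS solves the subgame restricted to $K_k(s)$ and plays the solution at $s$.

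A *budget* assigns to each $s\in\mathcal S_1$ a nonempty family $\mathcal F_s$ of subsets of $\mathcal H$, closed under taking subsets. The *order-$k$ budget* allows the subsets of $K_k(s)$. The *size-$m$ budget* allows all sets of at most $m$ histories.

A *reasoner* knows the information structure, the plan sets and the terminate values. At infoset $s$, it *opens* histories one by one. Opening $h$ reveals the entire function $u_h$. The set of opened histories must stay in $\mathcal F_s$. The reasoner then outputs a plan, and the distribution of this plan is $x_s$.

The reasoner may be adaptive and randomized, and its computation is unlimited. It may also receive $M$ bits computed from the whole continuation, such as trained network weights. The number $M$ is arbitrary, but it is fixed before the continuation is chosen. The *minimax loss* is the infimum over reasoners of the supremum of the loss over all continuations and terminate values.

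## 3 Optimal knowledge-limited subgame solving

A subgame centered at the true infoset has a basic defect. Neighboring infosets solve different subgames, and their solutions need not fit together. We show this in a variant of Matching Pennies, played on a cyclic version of an information structure from [22].

Let $k=2j+1$, and let $n\ge 2k$ be a multiple of $k$. For $i\in\mathbb Z_n$, the infoset $t_i$ has two histories, $h_i^-\in s_{i-1}$ and $h_i^+\in s_i$. All histories are equally likely. The players choose $a,b\in\{-1,1\}$, and

$$u_{h_i^\pm}(a,b)=\tfrac12\pm\tfrac14\,b\,(a-\theta_i),\qquad \theta_i=(-1)^{\,i\bmod k}.$$

If $\hat x_i$ is the mean action at $s_i$, then $c_{t_i}(x)=\frac12-\frac18|\hat x_i-\hat x_{i-1}|$. Every constant strategy is therefore optimal.

The set $K_k(s_i)$ consists of $s_{i-j},\dots,s_{i+j}$. Its two boundary infosets $t_{i-j}$ and $t_{i+j+1}$ each keep only one history. Their values become $\frac12-\frac14|\hat x_{i-j}-\theta_{i-j}|$ and $\frac12-\frac14|\hat x_{i+j}-\theta_{i+j+1}|$. Since $\theta_{i+j+1}=\theta_{i-j}$, the only optimal strategy in this Bayesian subgame plays $\theta_{i-j}$ everywhere. So $k$-KLUSS plays $\theta_{i-j}$ at $s_i$. This sequence changes sign at $k-1$ out of every $k$ steps, and its exploitability is $(k-1)/(4k)$. No strategy in the game has exploitability above $1/4$.

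The remedy is to pick a random window that contains $s_i$. Neighboring infosets then solve nearly the same distribution of subgames.

### 3.1 Subgame solving with a decoy

A *decoy scheme* has a finite set of tokens $z$ and a region $C_z\subseteq\mathcal H$ for each token. It also has a distribution $Q_s$ over tokens for each $s\in\mathcal S_1$, and a distribution $R_t$ for each $t\in\mathcal S_2$. Player 1 draws its token from $Q_s$, while $R_t$ describes how the opponent could imitate the draw. The scheme respects the budget if $Q_s(z)>0$ implies $C_z\in\mathcal F_s$. Define

$$w_z(h)=\mathbf 1[h\in C_z]\,\min\{Q_{s(h)}(z),R_{t(h)}(z)\},\qquad \lambda(h)=1-\sum_z w_z(h),\qquad \lambda_t=\sum_{h\in t}p(h\mid t)\,\lambda(h).$$

We call $\lambda_t$ the *leak* at $t$. If every region drawn at $s$ contains $s$, then $\lambda(h)=\mathrm{TV}(Q_{s(h)},R_{t(h)})$. Minimizing over schemes that respect the budget, let

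$$\Lambda=\min\sum_t p(t)\,\lambda_t,\qquad \Lambda^{\max}=\min\max_t\lambda_t .$$

Merging tokens with equal regions cannot increase any leak. We may therefore take the tokens to be the subsets of $\mathcal H$, and both minima are then linear programs.

*Decoy solving* at infoset $s$ has three steps.

1. Draw $z\sim Q_s$.
2. Form the *decoy subgame*, whose root distribution is proportional to $p(h)R_{t(h)}(z)$. After $h$, play proceeds with probability $\kappa_z(h)=w_z(h)/R_{t(h)}(z)$. Otherwise Player 1 receives reward 1.
3. Solve the chosen gadget for this subgame, with the original terminate values. Play the solution $x^z$ at $s$.

Only histories in $C_z$ are opened. The choice of $x^z$ among optimal solutions must not depend on $s$. If all root weights vanish, $x^z$ is arbitrary. Step 2 changes only the sampling, so it is compatible with the implicit gadget of [11].

**Theorem 1.** *For every information structure and every budget, the minimax loss equals $\Lambda$ in the Bayesian and resolving gadgets, and it equals $\Lambda^{\max}$ in the max-margin gadget. Decoy solving with an optimal scheme attains these values.*

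All proofs are in Appendix A. For the lower bound, we hide a random password in the rewards after each history, and both players must report all the passwords. Against an opponent that reports correctly, the two reports agree only on histories that the reasoner has opened, except with negligible probability. The rewards can thus depend on what the reasoner examined, and we set them to an optimal dual solution of the linear program. Using dual variables as rewards follows the comparison of information structures in [7]. The passwords are what connects that idea to a budget.

Theorem 1 has a combinatorial reading. Suppose we delete some histories so that, for every $s$, the edges of the remaining connected component of $s$ form a set in $\mathcal F_s$. Let $\Gamma$ be the least probability that must be deleted.

**Corollary 2.** $\Gamma/2\le\Lambda\le\Gamma$.

Suppose that some reasoner has Bayesian loss at most $\epsilon$ for every continuation. Then, after removing histories of probability at most $2\epsilon$, ordinary common-knowledge solving fits within the same budget.

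### 3.2 Subgame solving with knowledge of order $k$

Suppose Player 1 has at most $N$ infosets in $\mathcal H$. For $s,z\in\mathcal S_1$, let $\rho(s,z)$ be half their distance in the knowledge graph, and put $r=\lceil k/4\rceil$. We use infosets as tokens and set

$$Q_s(z)\propto f_s(z)^2,\qquad f_s(z)=\max\big\{0,\ (1+\sqrt N)^{1-\rho(s,z)/r}-1\big\}.\tag{1}$$

The region $C_z$ is the union of the infosets $s'\in\mathcal S_1$ with $\rho(s',z)\le r-1$. If $Q_s(z)>0$, all these infosets are within graph distance $4r-4\le k-1$ of $s$. Hence $s\subseteq C_z\subseteq K_k(s)$.

The distribution (1) is a truncated exponential mechanism [14]. Closely related constructions appear in low-diameter graph decompositions [12] and in Yu's property A [21].

**Theorem 3.** *With at most $N$ infosets of Player 1 and the order-$k$ budget,*

$$\Lambda\le\Lambda^{\max}\le\frac{10\ln(1+\sqrt N)}{k}.$$

*For all sufficiently large $N$ and all $1\le k\le\sqrt N$, some such structure has $\Lambda\ge\frac1{24}\min\{1,\ln N/k\}$.*

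By Theorem 1, the second bound applies to every reasoner. The first bound does not depend on the length of the continuation or on the number of actions.

### 3.3 Nested subgame solving

An agent that re-solves at every decision draws many decoys, and the opponent influences where they are drawn. To handle this, we define a game $\mathcal G^+$. It is the same as $\mathcal G$, except that before each step chance publicly announces a token $z\sim Q_s$. Here $s$ is Player 1's current infoset in $\mathcal G$, and (1) is computed in the knowledge graph of all histories of the current public state of $\mathcal G$.

Player 1 can follow any strategy of $\mathcal G^+$ in the real game by drawing the tokens privately. We write $\mathcal E^+$ for exploitability in $\mathcal G^+$. A blueprint $\bar\pi_1$ of $\mathcal G$ is a strategy of $\mathcal G^+$ that ignores the tokens.

**Theorem 4.** *Let $\mathcal G$ last at most $D$ steps and have at most $N$ infosets of Player 1 in each public state. Put $\delta=10\sqrt D\,\ln(1+\sqrt N)/k$. After each announcement, the histories of $\mathcal G$ consistent with the public state of $\mathcal G^+$ lie in $K_k(s)$, where $s$ is the true infoset. Moreover, for every strategy $\pi_1^+$ of $\mathcal G^+$:*

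*(a) $\mathcal E(\pi_1^+)\le\mathcal E^+(\pi_1^+)+\delta$.*

*(b) If $\mathcal E^+(\pi_1^+)\le\mathcal E^+(\bar\pi_1)$, then $\mathcal E(\pi_1^+)\le\mathcal E(\bar\pi_1)+\delta$.*

So every common-knowledge method, run on $\mathcal G^+$, becomes an order-$k$ method for $\mathcal G$ and keeps its guarantee up to $\delta$. Part (b) covers nested resolving, which does not increase exploitability when it uses exact counterfactual best-response values [4, 16]. Those values, and the belief model, must now refer to $\mathcal G^+$. The factor $\sqrt D$ arises for the same reason as in the composition of private mechanisms [5]. The preprint [24] studies an opponent's gain from an actual noisy release of private information, whereas our announcements are only imagined.

## 4 Generating states

Scheme (1) needs distances in the knowledge graph. We now give a decoy that needs only a belief model that samples from $p(\cdot\mid s)$ and $p(\cdot\mid t)$.

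One *step* from an infoset samples a history in it and moves to the other player's infoset at that history. Fix $\ell\ge1$. The agent takes $2\ell$ steps from its true infoset $s$ and calls the endpoint $z\in\mathcal S_1$. It keeps this $z$ for the whole solve. To generate each root state, it takes $2\ell$ fresh steps from $z$ and samples a history in the infoset it reaches.

Let $Q_s$ be the law of $z$, and let $p_z$ be the law of the generated state. Each state costs $2\ell+1$ calls to the belief model and lies in $K_{4\ell+1}(s)$. The agent solves the gadget with root distribution $p_z$ and unchanged rewards, which gives $x^z$. Its overall strategy is $x_s=\sum_zQ_s(z)x^z_s$.

We also consider a fixed magnet $(\bar x,\bar y)$ with full support and weight $\eta>0$, as in [11]. The regularized Bayesian gadget has the objective

$$\mathbb E_{h}\big[u_h(x_{s(h)},y_{t(h)})-\eta D_{\rm KL}(x_{s(h)},\bar x_{s(h)})+\eta D_{\rm KL}(y_{t(h)},\bar y_{t(h)})\big].\tag{2}$$

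Let $(x^\eta,y^\eta)$ be its saddle point for $h\sim p$.

**Theorem 5.** *Let $I\le\ln|\mathcal S_1|$ be the mutual information between $s(h)$ and $t(h)$ under $p$.*

*(a) If each $x^z$ is optimal in the Bayesian (or resolving) gadget for $p_z$, then the loss of $x$ in that gadget for $p$ is at most $\sqrt{I/(2\ell)}$.*

*(b) If each $x^z$ is Player 1's saddle-point strategy in (2) for $h\sim p_z$, then*

$$\sum_s p(s)\,D_{\rm KL}(x_s,x_s^\eta)\le\frac{I}{8\ell\eta^2}.$$

Earlier work used Markov chains to sample a whole public state, which requires the chain to mix [20]. Theorem 5 has no such requirement. Walking to a random hub and then out again is a device of Besag and Clifford [2], and our analysis uses the entropy-increment method for random walks [1].

Part (b) complements the bound $\epsilon/\eta$ of [11] on the movement away from the magnet. There, $\epsilon$ is the magnet's exploitability inside the subgame being solved, and truncation can make it large. In our Matching Pennies game with $k=1$, uniform play is an equilibrium, yet it loses $1/4$ in every 1-KLUSS subgame. With decoys, an equilibrium magnet has $x^\eta=\bar x$, so the movement vanishes as $\ell$ grows.

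## 5 Examples

The linear program can be evaluated by hand for several natural structures. In each of them, $p$ is uniform.

**Proposition 6.**

*(a) On the cycle of Section 3 with the order-$k$ budget, $\Lambda=\Lambda^{\max}=1/(k+1)$.*

*(b) Suppose each player is independently dealt one of $n$ hands. With the size-$j^2$ budget and $1\le j\le n$, we have $\Lambda=\Lambda^{\max}=1-j/n$.*

*(c) If the knowledge graph is $d$-regular with girth greater than $2k$, then $\Lambda\ge1-2/d$ for the order-$k$ budget.*

On the cycle, the optimal regions are about half the size of the $k$-KLUSS subgame. Their worst-case loss tends to zero, while the loss of $k$-KLUSS in Section 3 tends to $1/4$. With independent hands, a small worst-case loss requires a budget of almost all deals. Graphs as in (c) exist for all $d\ge3$ and $k$, as bipartite double covers of the graphs of [6]. So for every finite order of knowledge, some structure forces every reasoner to lose almost the entire reward range.

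## 6 Conclusion and discussion

We have determined the worst-case cost of examining only part of a public state. It is the least leak of a decoy that fits the budget, and no other way of using the budget does better. Decoys also turn common-knowledge methods into knowledge-limited ones with a full-game guarantee.

The lower bound is a worst case over continuations, and the hard continuations are long. Some growth is unavoidable. In the Bayesian gadget, $n$ iterations of mirror-prox [17] use only knowledge of order $O(n)$ and have error $O(\ln(|A||B|)/n)$. A particular game may therefore be much easier than its information structure suggests. We do not know the exact minimax loss when the number of plans is bounded.

Our bounds concern the states examined, not the running time. The linear program is exponentially large, and a knowledge set of moderate order may already be the whole public state. The walk of Section 4 is easy to implement, but its guarantee covers a single gadget and assumes an exact belief model. We have not tested it with learned models.

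## References

[1] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

[2] J. Besag, P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.

[3] N. Brown, T. Sandholm. Safe and nested subgame solving for imperfect-information games. *NeurIPS*, 2017.

[4] N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.

[5] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[6] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

[7] F. Gensbittel, M. Pęski, J. Renault. Value-based distance between information structures. *Theoretical Economics*, 2022. arXiv:1908.01008.

[8] T. Hutchcroft, O. Rospuskova, O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.

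[9] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.

[10] V. Kovařík, M. Schmid, N. Burch, M. Bowling, V. Lisý. Rethinking formal models of partially observable multiagent decision making. *Artificial Intelligence*, 2022.

[11] O. Kubíček, V. Lisý, T. Sandholm. Test-time reinforcement learning in imperfect information games. arXiv:2608.30635, 2026.

[12] N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

[13] W. Liu, H. Fu, Q. Fu, W. Yang. Opponent-limited online search for imperfect information games. *ICML*, 2023.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[15] M. Moravčík, M. Schmid, K. Ha, M. Hladík, S. Gaukrodger. Refining subgames in large imperfect information games. *AAAI*, 2016.

[16] M. Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 2017.

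[17] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

[18] R. Peretz, D. Kraizberg. Entropy bounds for local coordination and graph amenability. arXiv:2606.01963, 2026.

[19] S. Sokota et al. Superhuman AI for Stratego using self-play reinforcement learning and test-time search. Preprint, 2025.

[20] C. Solinas, D. Rebstock, N. Sturtevant, M. Buro. History filtering in imperfect information games: Algorithms and complexity. *NeurIPS*, 2023.

[21] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Inventiones Mathematicae*, 2000.

[22] B. H. Zhang, T. Sandholm. Subgame solving without common knowledge. *NeurIPS*, 2021.

[23] B. H. Zhang, T. Sandholm. General search techniques without common knowledge for imperfect-information games, and application to superhuman Fog of War chess. arXiv:2506.01242, 2025.

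[24] Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.

## A Proofs

### A.1 Theorem 1: upper bound

Set $\kappa_z(h)=0$ when $R_{t(h)}(z)=0$. The decoy subgame has rewards

$$u_h^z=\kappa_z(h)u_h+1-\kappa_z(h)\ge u_h.$$

Its root distribution conditioned on $t$ is still $p(\cdot\mid t)$. Let $c_t^z$ be defined like $c_t$ with rewards $u^z$, so that $c_t^z\ge c_t$.

Decoy solving plays $x_s=\sum_zQ_s(z)x_s^z$. Since rewards are nonnegative, for all $h$ and $b$,

$$u_h(x_{s(h)},b)\ge\sum_z w_z(h)\,u_h(x^z_{s(h)},b)=\sum_zR_{t(h)}(z)\,u_h^z(x^z_{s(h)},b)-\lambda(h).$$

Averaging over $h\in t$ and minimizing over $b$ gives

$$c_t(x)\ge\sum_zR_t(z)\,c_t^z(x^z)-\lambda_t.\tag{3}$$

Let $x^*$ be optimal in the original gadget. Put $\phi_t(c)=c$ for the Bayesian gadget and $\phi_t(c)=\min\{c,v_t\}$ for the resolving gadget. Both functions are concave, nondecreasing and 1-Lipschitz. Thus (3) yields

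$$\sum_tp(t)\,\phi_t(c_t(x))\ge\sum_z\Big[\sum_tp(t)R_t(z)\,\phi_t\big(c_t^z(x^z)\big)\Big]-\sum_tp(t)\lambda_t.$$

Each bracket is proportional to the objective that $x^z$ maximizes. It does not increase if we replace $x^z$ by $x^*$ and then $c_t^z$ by $c_t$. After these replacements the brackets sum to $\sum_tp(t)\phi_t(c_t(x^*))$. So the loss is at most $\sum_tp(t)\lambda_t$.

In the max-margin gadget, $x^*$ has margin at least $W_{\rm mm}(x^*)$ in every decoy subgame. Hence $c_t^z(x^z)-v_t\ge W_{\rm mm}(x^*)$ whenever $R_t(z)>0$. By (3), $c_t(x)-v_t\ge W_{\rm mm}(x^*)-\lambda_t$ for every $t$. ∎

### A.2 Theorem 1: lower bound

**Duality.** Take the tokens to be the sets $C\subseteq\mathcal H$, so that $Q_s\in\Delta\mathcal F_s$ and $R_t\in\Delta(2^{\mathcal H})$. For $\nu\in\Delta\mathcal S_2$, put

$$p_\nu(h)=\nu_{t(h)}\,p(h\mid t(h)),\qquad \Lambda(\nu)=\min_{Q,R}\sum_t\nu_t\lambda_t.$$

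Then $\Lambda=\Lambda(\nu)$ for $\nu_t=p(t)$. Each $\lambda_t$ is convex in $(Q,R)$, so the minimax theorem gives $\Lambda^{\max}=\max_\nu\Lambda(\nu)$.

The minimum of two numbers is their smallest convex combination. With variables $\psi_h(C)\in[0,1]$ for $h\in C$, we therefore have

$$1-\Lambda(\nu)=\max_{Q,R}\min_\psi\sum_hp_\nu(h)\sum_{C\ni h}\Big[\psi_h(C)\,Q_{s(h)}(C)+\big(1-\psi_h(C)\big)R_{t(h)}(C)\Big].$$

The expression is affine in $\psi$ and in $(Q,R)$, and the domains are compact and convex. Exchanging the two optimizations gives

$$1-\Lambda(\nu)=\min_\psi\Big[\sum_s\alpha_s+\sum_t\nu_t\beta_t\Big],\tag{4}$$

where

$$\alpha_s=\max_{C\in\mathcal F_s}\sum_{h\in s\cap C}p_\nu(h)\,\psi_h(C),\qquad \beta_t=\max_{C\subseteq\mathcal H}\sum_{h\in t\cap C}p(h\mid t)\big(1-\psi_h(C)\big).$$

Fix a minimizer $\psi$, and extend it by $\psi_h(C)=1$ for $h\notin C$.

**The continuation.** Fix a reasoner with $M$ bits of advice, and let $\gamma>0$. Choose an integer $q\ge2^M|\mathcal H|/\gamma$, and let $A=B=\{1,\dots,q\}^{\mathcal H}$. For a password vector $\xi\in A$, define

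$$u_h(a,b)=\mathbf 1[a_h=\xi_h]\cdot\psi_h\big(\{h':a_{h'}=b_{h'}\}\big),\qquad v_t=1-\beta_t.$$

The function $u_h$ depends on $\xi$ only through $\xi_h$. The terminate values do not depend on $\xi$.

**Correct reports achieve the terminate values.** Let $x^*$ play $a=\xi$ at every infoset. Fix $t$ and a plan $b$, and put $C=\{h':b_{h'}=\xi_{h'}\}$. Then

$$\sum_{h\in t}p(h\mid t)\,u_h(\xi,b)=1-\sum_{h\in t\cap C}p(h\mid t)\big(1-\psi_h(C)\big)\ge v_t.$$

So $c_t(x^*)\ge v_t$ for all $t$.

**The reasoner falls short.** Draw $\xi$ uniformly. Call a run at $s$ *lucky* if its output has $a_h=\xi_h$ for some unopened $h$.

First run the reasoner with a fixed advice string. Conditioned on its coins and on the passwords of the opened histories, the other passwords are uniform. The run is thus lucky with probability at most $|\mathcal H|/q$. By a union bound over the $2^M$ strings, the run with the true advice is lucky with probability at most $\gamma$.

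Let Player 2 play $b=\xi$ everywhere. If the run at $s$ is not lucky, then $C=\{h:a_h=\xi_h\}$ is a subset of the opened set, so $C\in\mathcal F_s$. In that case

$$\sum_{h\in s}p_\nu(h)\,u_h(a,\xi)=\sum_{h\in s\cap C}p_\nu(h)\,\psi_h(C)\le\alpha_s.$$

For a lucky run, this sum is at most $p_\nu(s)$. Summing over $s$, the reasoner's strategy $x$ satisfies $\mathbb E_\xi\sum_t\nu_tc_t(x)\le\sum_s\alpha_s+\gamma$. By (4), there is a $\xi$ with

$$\sum_t\nu_t\big(c_t(x)-v_t\big)\le-\Lambda(\nu)+\gamma.\tag{5}$$

**The three gadgets.** Take $\nu_t=p(t)$. In the Bayesian and resolving gadgets, $x^*$ achieves at least $\sum_tp(t)v_t$, while $x$ achieves at most $\sum_tp(t)c_t(x)$. By (5), the loss is at least $\Lambda-\gamma$.

For the max-margin gadget, take $\nu$ with $\Lambda(\nu)=\Lambda^{\max}$. Then $W_{\rm mm}(x^*)\ge0$, and (5) gives $W_{\rm mm}(x)\le-\Lambda^{\max}+\gamma$. Letting $\gamma\to0$ completes the proof. ∎

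When $q$ is a power of two, this continuation is a game with $|\mathcal H|\log_2q$ hidden binary moves per player.

### A.3 Corollary 2

Given a valid deletion, use the remaining components as tokens and their edge sets as regions. Let every infoset choose its own component. Each remaining history has $\lambda(h)=0$, so $\Lambda\le\Gamma$.

For the converse, we apply correlated sampling [9] to an optimal scheme. Draw independent pairs $(z_i,U_i)$, with $z_i$ a uniform token and $U_i$ uniform in $[0,1]$. Infoset $s$ takes the first $z_i$ with $U_i<Q_s(z_i)$, and infoset $t$ takes the first $z_i$ with $U_i<R_t(z_i)$. Keep $h$ if both its endpoints take the same token $z$ and $h\in C_z$.

All infosets in the remaining component of $s$ hold the same token $z$. Its edges therefore lie in $C_z\in\mathcal F_s$, and the deletion is valid. By considering the first pair accepted by either endpoint of $h$, we get

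$$\Pr[h\text{ is kept}]\ge\frac{\sum_zw_z(h)}{\sum_z\max\{Q_{s(h)}(z),R_{t(h)}(z)\}}\ge\frac{1-\lambda(h)}{1+\lambda(h)}\ge1-2\lambda(h).$$

The expected deleted probability is at most $2\Lambda$. ∎

### A.4 Theorem 3

For distributions $P,P'$, write $\mathrm{Aff}(P,P')=\sum_z\sqrt{P(z)P'(z)}$. We use the standard inequality $\mathrm{TV}\le\sqrt{1-\mathrm{Aff}^2}$. Put $\sigma=\min\{1,10\ln(1+\sqrt N)/k\}$.

**Lemma 7.** *If $\rho(s,s')\le1$, the distributions (1) satisfy $\mathrm{Aff}(Q_s,Q_{s'})\ge\sqrt{1-\sigma^2}$.*

*Proof.* We may assume $\sigma<1$. Put $\omega=\ln(1+\sqrt N)/r$, so that $2.5\,\omega\le\sigma<1$. We have $1+f_s(z)=\exp(\omega\max\{0,r-\rho(s,z)\})$. Hence

$$|f_{s'}(z)-f_s(z)|\le(e^\omega-1)(1+f_s(z)).$$

There are at most $N$ tokens, and $\|f_s\|_2\ge f_s(s)=\sqrt N$. Also, $e^\omega-1\le1.25\,\omega$ for $\omega\le0.4$. Therefore

$$\|f_{s'}-f_s\|_2\le(e^\omega-1)\big(\sqrt N+\|f_s\|_2\big)\le2.5\,\omega\,\|f_s\|_2\le\sigma\|f_s\|_2.$$

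So the sine of the angle between $f_s$ and $f_{s'}$ is at most $\sigma$. The cosine of this angle is $\mathrm{Aff}(Q_s,Q_{s'})\ge0$. ∎

For each $t$, choose an adjacent infoset $s_t$ and put $R_t=Q_{s_t}$. Then $\lambda(h)=\mathrm{TV}(Q_{s(h)},R_{t(h)})\le\sigma$ for every $h$. This proves the upper bound of Theorem 3.

**Lemma 8.** *Let $p$ be uniform. Suppose that for every $C\in\bigcup_s\mathcal F_s$, each edge of $C$ can split one unit between its endpoints so that every $s$ with $C\in\mathcal F_s$ receives at most $\mu_1$, and every $t\in\mathcal S_2$ receives at most $\mu_2$. Then*

$$\Lambda\ge1-\frac{\mu_1|\mathcal S_1|+\mu_2|\mathcal S_2|}{|\mathcal H|}.$$

*For the order-$k$ budget and girth greater than $2k$, we can take $\mu_1=\mu_2=1$.*

*Proof.* For such $C$, let $\psi_h(C)$ be the share that $h$ gives to $s(h)$. For all other $C$, let $\psi_h(C)=1$. Then $\alpha_s\le\mu_1/|\mathcal H|$ and $p(t)\beta_t\le\mu_2/|\mathcal H|$, and (4) gives the bound.

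If the girth exceeds $2k$, each $K_k(s)$ is a tree, so each allowed $C$ is a forest. Root its components and give each edge to the endpoint farther from the root. ∎

For the lower bound of Theorem 3, let $g=\lfloor\log_2(\sqrt N/9)\rfloor$. For large $N$, we have $g\ge\max\{3,\frac12\ln N\}$. By [6], there is a 3-regular graph with girth at least $g$ and $n\le2^{g+1}$ vertices. Replace each edge by a path of even length $L=2\lfloor k/g\rfloor+2\le3k$.

The new graph is bipartite and has girth at least $gL>2k$. It has $3nL/2$ edges and $3nL/2-n/2\le9\cdot2^gk\le N$ vertices. Use it as the knowledge graph, with uniform $p$. Lemma 8 gives

$$\Lambda\ge\frac1{3L}\ge\frac1{12}\min\Big\{1,\frac gk\Big\}\ge\frac1{24}\min\Big\{1,\frac{\ln N}k\Big\}.\qquad∎$$

### A.5 Theorem 4

After $z$ is announced, every possible infoset $s'$ of Player 1 has $Q_{s'}(z)>0$. All possible histories therefore lie in $C_z\subseteq K_k(s)$.

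Let $W^+$ denote the guaranteed reward in $\mathcal G^+$. When Player 1 draws the tokens privately, the opponent is limited to strategies of $\mathcal G^+$ that ignore them. Thus

$$W(\pi_1^+)\ge W^+(\pi_1^+).\tag{6}$$

Next, fix a strategy $\pi_1$ of $\mathcal G$ and an opponent strategy $\pi_2^+$ of $\mathcal G^+$. Let $\mathbb P$ be the law of the play, including the tokens. Let $\mathbb P'$ be the law when each token is instead drawn from $R_t=Q_{s_t}$, where $t$ is the opponent's current infoset in $\mathcal G$. The opponent can realize $\mathbb P'$ in $\mathcal G$ by drawing these tokens itself, because $\pi_1$ ignores them. The expected reward under $\mathbb P'$ is therefore at least $W(\pi_1)$.

The two laws have the same transition probabilities except at announcements. At each announcement, their affinity is at least $\sqrt{1-\sigma^2}$ by Lemma 7. The affinity of the laws below a node is at least the affinity of its transition times the least affinity below a child. Backward induction gives $\mathrm{Aff}(\mathbb P,\mathbb P')\ge(1-\sigma^2)^{D/2}$. Hence

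$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{1-(1-\sigma^2)^D}\le\sqrt D\,\sigma\le\delta.$$

Rewards lie in $[0,1]$ and $\pi_2^+$ was arbitrary, so

$$W^+(\pi_1)\ge W(\pi_1)-\delta.\tag{7}$$

In particular, $\max W^+\ge\max W-\delta$, and with (6) this gives (a). Under the hypothesis of (b), inequalities (6) and (7) give

$$W(\pi_1^+)\ge W^+(\pi_1^+)\ge W^+(\bar\pi_1)\ge W(\bar\pi_1)-\delta.\qquad∎$$

### A.6 Theorem 5

Let $H\sim p$, $S=s(H)$, $T=t(H)$ and $Z\sim Q_S$. The walk is reversible, so $p(s)Q_s(z)=p(z)Q_z(s)$. Consequently,

$$\Pr[H=h\mid Z=z]=Q_z(s(h))\,p(h\mid s(h))=p_z(h).$$

**The information in the decoy.** Let $Y_0,Y_1,\dots$ be the walk started from the marginal of $p$ on $\mathcal S_1$. Then $(Z,S,T)$ has the law of $(Y_0,Y_{2\ell},Y_{2\ell+1})$.

Put $I_j=I(Y_0;Y_j)$. This sequence is nonincreasing, and $I_1=I$. By the Markov property,

$$d_j:=I(Y_0;Y_{2j}\mid Y_{2j+1})=I_{2j}-I_{2j+1}.$$

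Data processing, and invariance of the walk under a shift by two steps, give

$$d_{j+1}\le I(Y_2;Y_{2j+2}\mid Y_{2j+3})=d_j.$$

Thus $\ell d_\ell\le\sum_{j=1}^\ell(I_{2j}-I_{2j+1})\le I$.

Since $Z$ depends on $H$ only through $S$, we have $I(Z;H\mid T)=I(Z;S\mid T)=d_\ell$. Let $\tau=\mathrm{TV}\big(p_Z(\cdot\mid T),p(\cdot\mid T)\big)$. Pinsker's inequality gives

$$\mathbb E\,\tau^2\le\frac{I}{2\ell}.\tag{8}$$

**Part (a).** Let $\tilde c_t^{\,z}$ be defined like $c_t$, with $p_z(\cdot\mid t)$ in place of $p(\cdot\mid t)$. Observing $Z$ can only help the opponent, so $c_t(x)\ge\mathbb E[\tilde c_T^{\,Z}(x^Z)\mid T=t]$. With $\phi_t$ and $x^*$ as in Section A.1,

$$\mathbb E\,\phi_T(c_T(x))\ge\mathbb E\,\phi_T\big(\tilde c_T^{\,Z}(x^Z)\big)\ge\mathbb E\,\phi_T\big(\tilde c_T^{\,Z}(x^*)\big)\ge\mathbb E\,\phi_T(c_T(x^*))-\mathbb E\,\tau.$$

The three steps use Jensen's inequality, the optimality of $x^z$, and the range of the rewards. By (8), $\mathbb E\,\tau\le\sqrt{I/(2\ell)}$.

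**Part (b).** Let $(x^z,y^z)$ be the saddle point of (2) for $p_z$. Note that $p_z(h\mid s)=p(h\mid s)$. At infosets of positive probability, the optimality conditions are, up to additive constants,

$$\eta\ln\frac{x_s^z(a)}{\bar x_s(a)}=\sum_{h\in s}p(h\mid s)\,u_h(a,y^z_{t(h)}),\qquad \eta\ln\frac{y_t^z(b)}{\bar y_t(b)}=-\sum_{h\in t}p_z(h\mid t)\,u_h(x^z_{s(h)},b).$$

The same conditions hold for $(x^\eta,y^\eta)$ with $p$ in place of $p_z$.

Put $X=x_S^Z-x_S^\eta$ and $Y=y_T^Z-y_T^\eta$. Define the symmetrized divergences

$$J_1=\langle X,\ln x_S^Z-\ln x_S^\eta\rangle,\qquad J_2=\langle Y,\ln y_T^Z-\ln y_T^\eta\rangle.$$

Subtract the two sets of conditions and pair them with $X$ and $Y$. The constants vanish because $X$ and $Y$ sum to zero. We get

$$\eta\,\mathbb EJ_1=\mathbb E\,u_H(X,Y),\qquad \eta\,\mathbb EJ_2=-\mathbb E\,u_H(x_S^Z,Y)+\mathbb E\sum_{h\in T}p(h\mid T)\,u_h(x^\eta_{s(h)},Y).$$

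Adding these equations and using $|u_h(x^\eta_{s(h)},Y)|\le\|Y\|_1/2$ gives

$$\eta\,\mathbb E[J_1+J_2]=\mathbb E\sum_{h\in T}\big(p(h\mid T)-p_Z(h\mid T)\big)\,u_h(x^\eta_{s(h)},Y)\le\mathbb E\big[\tau\|Y\|_1\big].$$

By Pinsker's inequality, $J_2\ge\|Y\|_1^2$. Hence

$$\eta\,\mathbb EJ_1\le\mathbb E\big[\tau\|Y\|_1-\eta\|Y\|_1^2\big]\le\frac{\mathbb E\,\tau^2}{4\eta}\le\frac{I}{8\ell\eta}.$$

Finally, convexity of the divergence gives

$$\sum_sp(s)D_{\rm KL}(x_s,x_s^\eta)\le\mathbb E\,D_{\rm KL}(x_S^Z,x_S^\eta)\le\mathbb EJ_1.\qquad∎$$

### A.7 Proposition 6

**(a)** Take as regions the unions of $(k+1)/2$ consecutive infosets of Player 1. Let $Q_s$ be uniform over the regions containing $s$, all of which lie in $K_k(s)$. Let $R_{t_i}=Q_{s_i}$. Then $\lambda(h_i^+)=0$ and $\lambda(h_i^-)=2/(k+1)$, so $\Lambda^{\max}\le1/(k+1)$.

Conversely, each component of an allowed set $C$ is a path. Consider the infosets $s$ on this path with $C\in\mathcal F_s$. Since $k$ is odd, they are pairwise within distance $k-1$, so there are at most $(k+1)/2$ of them. Root the path at one of them chosen uniformly, or at any vertex if there is none. Give each edge to the endpoint farther from the root. Averaging over the root, Lemma 8 applies with $\mu_1=1-2/(k+1)$ and $\mu_2=1$. Hence $\Lambda\ge1/(k+1)$.

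**(b)** Take as regions the $j\times j$ rectangles of deals. Let $Q_s$ and $R_t$ be uniform over the rectangles that use hand $s$ and hand $t$, respectively. Both supports have the same size, and a fraction $j/n$ of each contains the deal $(s,t)$. So $\lambda(h)=1-j/n$ for every $h$.

Conversely, let $|C|\le j^2$, and write $e_s,e_t$ for degrees in $C$. Let edge $(s,t)$ give the share $e_t/(e_s+e_t)$ to $s$ and the rest to $t$. Let $\bar e$ be the mean degree of the neighbors of $s$ in $C$, so that $e_s\bar e\le|C|$. By concavity, $s$ receives at most

$$\frac{e_s\bar e}{e_s+\bar e}\le\frac{\sqrt{e_s\bar e}}2\le\frac j2.$$

The same bound holds for each $t$. Lemma 8 gives $\Lambda\ge1-j/n$.

**(c)** A $d$-regular graph has $|\mathcal S_1|+|\mathcal S_2|=2|\mathcal H|/d$. Apply Lemma 8 with $\mu_1=\mu_2=1$. ∎
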